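# The Worst-Case Cost of Superlinear Delay in Air Traffic Flow Management Near Capacity

Claude

*Autonomous unpublished manuscript*

The air traffic flow management model of Bertsimas, Lulli, and Odoni promotes fairness by charging each flight $AH^{1+\epsilon_2}+GH^{1+\epsilon_1}$ for its airborne and ground delays. We determine the worst-case optimal value of this objective, up to factors polylogarithmic in the size of the instance. The setting is an arbitrary network of sectors that each admit one flight per period, with uncapacitated holding between them. Routes have at most $L$ sectors, and no sector is loaded above $1-\delta$. Requests are stationary Poisson over a sufficiently long horizon and are known to the planner. For fixed $0\le\epsilon_1\le\epsilon_2$ and small $\delta$, the worst-case cost per flight has order

$$\Big(\delta^{-1}\min\{\sqrt L,\ \delta^{-1}\}\Big)^{1+\epsilon_1}+\Big(L\min\{\sqrt L,\ \delta^{-\epsilon_2/(1+2\epsilon_2)}\}\Big)^{1+\epsilon_2}.$$

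The second term comes from a sharp trade-off between efficiency and fairness. For $1\le K\le\delta^{-1/2}$, a mean airborne delay of about $K$ per sector can always be combined with a maximum of about $1/(\delta K)$ per sector. On some networks with long routes, no schedule that keeps up with demand substantially improves both.

*Subject classifications:* transportation: air traffic; programming: integer; queues: networks.

## 1. Introduction

When demand approaches the capacity of the airspace, delay is inevitable. Air traffic flow management (ATFM) decides where it is taken and by whom. Since Odoni (1987), the aim has been to take it on the ground. For a single congested airport with known capacity, this is always possible. In a network, one departure time has to suit every sector on a route, and some airborne delay remains.

Bertsimas and Stock Patterson (1998) gave a strong integer program for the network problem. Lulli and Odoni (2007) showed by example that optimal network solutions may use airborne holding, and that efficiency may conflict with fairness. Bertsimas, Lulli, and Odoni (2011) solved instances of national size with rerouting. They used slightly superlinear costs so that delay would not be concentrated on a few flights, and they observed experimentally that these costs spread it more evenly. Bertsimas et al. (2012) bounded the efficiency lost to fairness for convex sets of utilities. None of these works bounds how much airborne delay a nearly saturated network can force, or how evenly it can be shared.

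General bounds come from packet routing and queueing. Leighton et al. (1994) proved that routes of congestion $\mathsf C$ and length $\mathsf D$ can be scheduled in time $O(\mathsf C+\mathsf D)$. Scheideler (1998) obtained $(1+o(1))\mathsf C$ when $\mathsf C\gg\mathsf D$, and Rothvoß (2012) showed that $(1+\epsilon)(\mathsf C+\mathsf D)$ can be necessary. For Poisson demand at load $1-\delta$, the online policy of Shah and Xie (2017) has expected delay $O(L/\delta)$ on routes of length $L$. Supittayapornpong and Neely (2015) obtain logarithmic delay per hop, but they drop packets and their constants depend on the instance.

This paper answers both questions for stationary demand, up to logarithmic factors. With linear costs, the airborne delay per sector can be made polylogarithmic. Any superlinear cost makes it a power of $1/\delta$ in the worst case on long routes. The exponent is $\epsilon_2/(1+2\epsilon_2)$, which equals $1/3$ for quadratic costs and tends to $1/2$ as $\epsilon_2\to\infty$. We know of no earlier determination of this exponent. The worst-case instances also show that packet routing in time $\mathsf C+O(\mathsf D)$ is not always possible.

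Two ideas in the upper bound are borrowed. Dividing routes into nested blocks, with waiting at their boundaries, follows Leighton et al. (1994) and Rothvoß (2012). Controlling successive ridge leverage scores by a determinant follows Cohen et al. (2016).

Section 2 gives the model and the theorems, §3 describes the worst-case instances, and §4 concludes. All proofs are in the appendix.

## 2. The Mathematical Model

We use the case of the model of Bertsimas et al. (2011) in which sectors of constant unit capacity are separated by uncapacitated airspace. Runways may be included among the sectors. There are no time windows or continued flights.

### 2.1. The Mathematical Formulation

**Notation.** Route $r$ visits distinct sectors $j_{r,1},\dots,j_{r,L_r}$, where $1\le L_r\le L$. An undelayed flight reaches them at integer times $0\le\tau_{r,1}<\dots<\tau_{r,L_r}$ after departure. In each period $1,\dots,T$, an independent Poisson number of flights, with mean $\lambda_r$, request route $r$. The *load* $\rho_j$ of sector $j$ is the total rate of the routes that visit it. We assume throughout that $\rho_j\le1-\delta$.

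The set of flights is $\mathcal F$. Flight $f$ has requested departure $d_f$ and route length $L_f$. The *size* $N$ is an integer, larger than an absolute constant, that bounds the numbers of sectors and routes, $T$, $1/\delta$, and all $\tau_{r,i}$. Logarithms are to base 2. The symbols $\tilde O$ and $\tilde\Omega$ hide a fixed power of $\log N$.

**The Decision Variables.** A *schedule*, chosen with all requests known, gives flight $f$ integer *clocks*
$$d_f\le\theta_{f,1}\le\dots\le\theta_{f,L_f}.$$
If its route is $r$, the flight crosses $j_{r,i}$ in period $\tau_{r,i}+\theta_{f,i}$.

**The Constraints.** No two flights cross the same sector in the same period.

**The Objective Function.** The ground and airborne delays are $GH_f=\theta_{f,1}-d_f$ and $AH_f=\theta_{f,L_f}-\theta_{f,1}$. We minimize
$$\sum_{f\in\mathcal F}\big(AH_f^{1+\epsilon_2}+GH_f^{1+\epsilon_1}\big).\tag{1}$$
This is the objective of Bertsimas et al. (2011) before their approximation in terms of total delay.

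### 2.2. Trade-Off Between Mean and Maximum Airborne Delay

Put $G=\delta^{-1}\min\{\sqrt L,\delta^{-1}\}$.

**THEOREM 1.** *Consider any instance of size $N$ with $T\ge\delta^{-1}\log^2N$, and let $1\le K\le\delta^{-1/2}$. With probability at least $1-1/N$, there are a schedule and numbers $Y_f\ge0$ such that every flight satisfies*
$$GH_f\le\tilde O(G),\qquad AH_f\le\tilde O(KL_f)+Y_f,\qquad Y_f\le\tilde O\big(L_f/(\delta K)\big),$$
*and $\sum_fY_f\le\tilde O(\sum_fL_f)$. If $K^2\ge L$, then also $Y_f=O(L_f)$.*

Airborne delay can always be avoided by releasing flights very slowly, so a converse has to exclude this. Call a schedule *timely* if at most $\delta T$ flights have a last clock exceeding $(1+\delta)T$.

**THEOREM 2.** *There is an absolute constant $C$ with the following property. Let $\delta\le1/C$, and let $L,T,K$ be positive integers with $T\ge(L/\delta)^6$, $K\le\delta^{-1/2}$, and $CK^2\log T\le L$. There is an instance of horizon $T$ and size $T^4$ in which, with probability at least $1-\delta$, every timely schedule satisfies at least one of the following:*

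*(i) the mean airborne delay of all flights is $\tilde\Omega(LK)$;*

*(ii) a fraction $\tilde\Omega(\delta K)$ of the flights has mean airborne delay $\tilde\Omega(L/(\delta K))$.*

On these instances the schedules of Theorem 1 are timely. Thus the worst-case frontier between the mean delay per sector, $\sum_f AH_f/\sum_f L_f$, and the maximum, $\max_f AH_f/L_f$, is
$$\text{mean}\times\text{maximum}\approx 1/\delta$$
in the range of Theorem 2.

### 2.3. The Cost of Fairness

**THEOREM 3.** *Fix $0\le\epsilon_1\le\epsilon_2$, on which hidden constants and exponents may depend. Put*
$$A=L\min\{\sqrt L,\ \delta^{-\epsilon_2/(1+2\epsilon_2)}\},\qquad V=G^{1+\epsilon_1}+A^{1+\epsilon_2}.$$

*(a) In every instance of size $N$ with $T\ge\delta^{-1}\log^2N$, the minimum of (1) is $\tilde O(V|\mathcal F|)$ with probability at least $1-1/N$.*

*(b) For every sufficiently small $\delta$ and every $L\ge1$, there is such an instance, of size $(L/\delta)^{O(1)}$, in which the minimum is $\tilde\Omega(V|\mathcal F|)$ with probability at least $1-\delta$.*

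**REMARK 1.** The upper bounds allow rerouting. Suppose origin-destination demand can be split fractionally among routes with loads at most $1-\delta$. Choosing each flight's route independently in those proportions gives an instance of §2.1.

**REMARK 2.** The airborne term is due to integrality. Spread each departure uniformly over the next $\Theta(\delta^{-2}\log N)$ periods, with a large enough constant. By inequality (2) of the appendix, this fractional schedule respects all capacities with high probability, and it has no airborne delay.

## 3. Worst-Case Instances

In this section $\delta$ is sufficiently small and $T\ge\delta^{-5/2}$. The sectors lie in one linear order, and $\tau_{r,i}$ is the position of $j_{r,i}$ in that order. The constraints then say that flights have distinct clocks at each sector.

The routes are read from a sign matrix. A *segment* of the matrix is a column whose entries outside some interval of rows have been set to zero. It *covers* the rows of that interval.

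**PROPOSITION 1.** *There is an absolute constant $C_1$ such that, for all positive integers $D\le T$ and $n$, some $H\in\{\pm1\}^{D\times T^3}$ has these properties.*

*(a) Every row sum has absolute value at most $\delta T^3$.*

*(b) If $D\ge C_1n\log T$, then every multiset of at most $3n$ segments that covers each row at least $n/10$ times has a sum of $\ell_1$-norm at least $D\sqrt n/60$.*

*(c) Any $z$ segments from distinct columns have a sum of $\ell_1$-norm at most $D\sqrt z+C_1z\sqrt{D\log T}$.*

### 3.1. Instances That Force Airborne Delay

Let $K\le\delta^{-1/2}$ be a positive integer and let $c_1=10^{-5}$. Let $M=2^J$ be the largest power of two not exceeding $c_1/(\delta K\log(1/\delta))$. Put
$$n=K^2,\qquad x=\frac1{2M},\qquad D=\lceil C_1n\log T\rceil.$$
The network has $D$ consecutive stages. Each stage has its own sectors
$$a^+,\ a^-,\ e_0,\dots,e_J,\ e_1',\dots,e_J',\ e_1'',\dots,e_J'',$$
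in this order. Every route passes through every stage.

| Route | Sectors used in stage $y$ | Rate |
|---|---|---|
| Trunk | $a^+,\ a^-$ | $1-2\delta-x/2$ |
| Special $s$, for $s\le T^3$ | $a^{H_{ys}},\ e_0$ | $x/T^3$ |
| First pacer $i$, for $1\le i\le J$ | $e_i,\ e_i'$ | $2^{i-1}x$ |
| Second pacer $i$ | $e_i,\ e_i''$ | $2^{i-1}x$ |
| Filler $i$ | $e_{i-1},\ e_i',\ e_i''$ | $1-2\delta-2^{i-1}x$ |

The sectors $e_J$ have load $1/2$. All other sectors have load in $[1-3\delta,1-\delta]$ and are called *tight*. The special flights disturb the trunk irregularly. The pacers and fillers prevent them from being released in batches.

Call the demand *typical* if:

- every sector has at most $T$ requests;
- every tight sector has at least $(1-4\delta)T$ requests;
- there are between $0.9xT$ and $2xT$ special flights;
- $|\mathcal F|\le2(J+3)T$.

Since $\delta^2T\ge T^{1/5}$, Poisson tail bounds show that the demand is typical with probability at least $1-\delta$.

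**PROPOSITION 2.** *For typical demand, every timely schedule gives total airborne delay at least $c_1KDT$ to all flights, or at least $c_1K^2T$ to the special flights. This holds even if the condition $\theta_{f,1}\ge d_f$ is relaxed to $\theta_{f,1}\ge1$.*

Proposition 2 also has a consequence for store-and-forward routing, in which each edge carries one packet per step.

**COROLLARY 1.** *For arbitrarily large $\mathsf D$, there are paths of length $\mathsf D$ in a layered network, with some congestion $\mathsf C$, for which every packet schedule takes $\mathsf C+\Omega(\mathsf D^{3/2}/\log^4\mathsf D)$ steps.*

### 3.2. Instances That Force Total Delay

Take $D=L\le T$ stages, each with only the sectors $a^+$ and $a^-$. For each $s\le T^3$, a route of rate $2(1-2\delta)/T^3$ uses $a^{H_{ys}}$ in stage $y$. All loads lie in $[1-3\delta,1-\delta]$.

**PROPOSITION 3.** *If $T\ge(L/\delta)^6$, then with probability at least $1-\delta$ every timely schedule of this instance has mean total delay $\Omega(G/\sqrt{\log T})$.*

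## 4. Conclusions

Ground holding can remove almost all airborne delay from a congested network on average. It cannot always do so for every flight. Superlinear costs select a point on this trade-off, and Theorem 3 gives the worst-case cost of that point for every route length.

The hidden logarithmic powers are large, so the theorems are scaling laws and not numerical predictions. We do not treat time-varying capacities, limits on holding space, or decisions made before demand is known.

## Appendix

We use Bernstein's inequality for a Poisson process with intensity $\nu$. If $Z$ is integrable, $|Z|\le b$, and $\int Z^2d\nu\le v$, then
$$\Pr\Big(\Big|\sum_{\text{points}}Z-\int Z\,d\nu\Big|>\sqrt{2vy}+by\Big)\le2e^{-y}.\tag{2}$$

### A.1. Preliminaries for Theorem 1

We divide the flights at random into generations of geometrically decreasing rate. Each generation is displaced so that its *mean* load cancels the *fluctuation* of the previous one. Proposition 4 places the waiting allowances that make this possible, and Proposition 5 constructs the displacements.

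Let $\ell=\lceil\log N\rceil$, $\delta_0=\delta/\ell^{C_0}$, and $B=\lceil K\ell^{C_0}\rceil$. The absolute constant $C_0$ is fixed in §A.4. Until then, the only upper bounds we use on $1/\delta_0$ and $B$ are $N^2$, so no hidden factor depends on $C_0$.

We make three changes to the instance.

1. Replace $\tau_{r,i}$ by $\tau_{r,i}+(i-1)B$.
2. Split each route into $N^5$ equal copies, so that $\lambda_r\le N^{-5}$.
3. Call a sector *busy* if $\rho_j\ge1/10$, and let $m$ be the number of busy sectors. Until §A.4, omit all other sectors from the routes. A remaining pair $(r,i)$ is a *visit*.

Let $R$ be the least power of two with $R\ge\delta_0^{-2}$. The *levels* are $h=1,2,4,\dots,R$, and there are at most $5\ell$ of them. Set
$$q=5\ell,\quad\beta=\ell+2,\quad Q=20\ell\beta,\quad\eta=\ell^{-20},\quad\mu_h=\max\{K,\delta_0h\}^2/\eta.$$

Write $\nabla u(t)=u(t)-u(t-1)$. Let $\kappa_h$ be the $q$-fold convolution of the uniform distribution on $\{0,\dots,h-1\}$, and let $\phi_h=\kappa_h*\kappa_h$. Young's inequality gives
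$$\|\kappa_h\|_2^2\le\frac1h,\quad\|\nabla\kappa_h\|_2^2\le\frac4{h^3},\quad\|\phi_h\|_\infty\le\frac1h,\quad\|\nabla\phi_h\|_1\le\frac2h.\tag{3}$$
The kernel $\phi_1$ is the unit mass at zero. The kernel $\phi_{2h}$ is the convolution of $\phi_h$ with a probability distribution on $[0,2qh]$.

### A.2. Placing the Allowances

A *labelling* assigns a level $k_{r,i}$ to each visit. Its *runs* of level $h$ are the maximal intervals of visits on a route with labels below $h$. Its *pieces* of level $h$ are these runs together with the single visits whose labels are at least $h$. The pieces of level $h$ refine those of level $2h$, and all pieces of level 1 are single visits.

For an interval $p$ of visits on route $r$, put $\lambda_p=\lambda_r$, and let $\tau_p$ be the time $\tau_{r,i}$ of its first visit. At level $h$ it has *class* $(h,w)$, where $w$ is the least power of two with $w\ge h$ and $w\ge\max_{i\in p}\tau_{r,i}-\tau_p$. Note that $w\le2N^4$. For $s\in\mathbb Z$, define a vector indexed by sectors and periods:
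$$v_{p,s}(j,t)=\sum_{i\in p:\ j_{r,i}=j}\kappa_h(t-s-\tau_{r,i}+\tau_p).$$

Each class will have a *list* of intervals of that class, with weights $\gamma_p\in(0,1]$. The list defines
$$\mathbf M=\mu_h\mathbf I+h\sum_{p\in\text{list}}\gamma_p\lambda_p\sum_{s=0}^{w-1}v_{p,s}v_{p,s}^{\top},\qquad
\operatorname{lev}(p)=\frac hw\sum_{s=0}^{w-1}v_{p,s}^{\top}\mathbf M^{-1}v_{p,s}.$$
Because the sectors of a route are distinct, (3) gives
$$\operatorname{lev}(p)\le|p|/\mu_h.\tag{4}$$

**PROPOSITION 4.** *There are $\Lambda=\tilde O(1)$ and $\Gamma=\tilde O(1/(\delta_0K))$, with $\Gamma=2$ if $K^2\ge L$, such that the following holds for any rates no larger than the given ones. Suppose $k'\ge0$ satisfies*
$$\sum_r\lambda_r\sum_ik'_{r,i}\le\Lambda m,\qquad\sum_ik'_{r,i}\le\Gamma L_r\quad\text{for all }r.\tag{5}$$
*Then there are a labelling $k$ that also satisfies (5), and lists, with these properties.*

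*(a) Every run of level $h$ has $\sum_i(k_{r,i}+k'_{r,i})\le Qh$, the sum being over the run.*

*(b) Every piece is in the list of its class with weight 1. Every list member has $\gamma_p\operatorname{lev}(p)\le\eta$.*

*(c) Each visit lies in at most $\beta$ list members of each level. If a member of level $h$ contains exactly one of the visits $i,i+1$ of route $r$, then $\max\{k_{r,i},k_{r,i+1}\}\ge h$.*

**PROOF OF PROPOSITION 4.** Start with $k\equiv1$ and empty lists. As long as some run $p$, of some level $h$, has $\operatorname{lev}(p)>\eta$ or violates (a), select it. If $\operatorname{lev}(p)>\eta$, append $p$ to its list with weight $\eta/\operatorname{lev}(p)$, and call this a *leverage step*. Otherwise call it a *balance step*. In both cases, raise the label of a median visit of $p$ to $h$.

Labels only increase, so the process ends. At that point append all pieces with weight 1. Leverages only decrease as lists grow, and single visits have leverage at most $\eta$ by (4). This proves (b).

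The selected runs of one level that contain a given visit at least halve in size each time, so there are at most $\ell+1$ of them. Each boundary of a member of level $h$ inside a route is adjacent to a label of at least $h$. This proves (c).

It remains to prove (5). A step of level $h$ increases the sum of the labels by at most $h$. In a balance step, $h$ is less than $1/Q$ times the final sum of $k+k'$ over the run. So the balance steps on route $r$ add at most
$$\frac{5\ell\beta}{Q}\sum_i(k_{r,i}+k'_{r,i})=\frac14\sum_i(k_{r,i}+k'_{r,i}).\tag{6}$$

By (4), the run in a leverage step has more than $\max\{K,\delta_0h\}^2\ge K\delta_0h$ visits. The leverage steps on route $r$ therefore add at most $\Gamma_0L_r$, where $\Gamma_0=5\ell\beta/(\delta_0K)$. If $K^2\ge L$, there are no such steps and we take $\Gamma_0=0$.

To bound the rate-weighted total, fix a class and consider its matrix before the final pieces are appended. It differs from $\mu_h\mathbf I$ only on the periods $[0,n_0)$, where $n_0=2w+qh$. A leverage step multiplies $\det(\mathbf M/\mu_h)$ by $\det(\mathbf I+\mathbf X)$, where $\mathbf X\succeq0$ has trace $\lambda_pw\eta\le1$. It therefore increases the natural logarithm of the determinant by at least $\lambda_pw\eta/2$.

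Now apply Hadamard's inequality, using the Fourier basis of $\mathbb Z_{n_0}$ in each sector. The members through one sector have total rate at most $\beta$. Hence the diagonal entry of $\mathbf M/\mu_h$ at frequency $\omega\in(-\pi,\pi]$ is at most $1+\beta h|\hat\kappa_h(\omega)|^2$. We have
$$|\hat\kappa_h(\omega)|\le\min\big\{1,(\pi/(h|\omega|))^q\big\}.$$
At most $2n_0/h+1$ frequencies satisfy $|\omega|<2\pi/h$. The others contribute at most $n_0\beta h4^{-q}\le n_0/h$ to the logarithm in each sector. Thus
$$\ln\det(\mathbf M/\mu_h)=O(m\ell^2w/h).$$

It follows that $\sum\lambda_ph=O(m\ell^2/\eta)$ over the leverage steps of one class. There are $O(\ell^2)$ classes, so the sum over all leverage steps is at most $\Lambda_0m$, with $\Lambda_0=\tilde O(1)$.

The initial labels contribute $L_r$ on route $r$, and at most $m$ to the weighted total. Together with (6), these bounds give (5) with $\Lambda=2(1+\Lambda_0)$ and $\Gamma=2(1+\Gamma_0)$. □

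### A.3. Absorbing the Fluctuation

Take the rates, $k$, and $k'$ of Proposition 4, and put $b=k+k'$. Let $\theta_{r,i}:\mathbb R\to\mathbb R$ be functions such that, for all $x<x'$,
$$\theta_{r,i}(x')-\theta_{r,i}(x)\ge\frac{x'-x}2,\qquad
\frac12\le\frac{\theta_{r,i+1}(x)-\theta_{r,i}(x)}{b_{r,i}+b_{r,i+1}}\le2.\tag{7}$$
Give each route an independent Poisson process of rate $\lambda_r$ on $\mathbb R$. A point $x$ makes visit $i$ in period $\tau_{r,i}+\lceil\theta_{r,i}(x)\rceil$. Let $X(j,t)$ count the visits to $j$ in period $t$. Put $G_0=\min\{R,\sqrt L/\delta_0\}$.

**PROPOSITION 5.** *With probability at least $1-N^{-3}$, there are functions $u_{r,i}:\mathbb Z\to\mathbb R$ with*
$$|u_{r,i}|\le\frac{G_0}8,\qquad|\nabla u_{r,i}|\le\frac18,\qquad|u_{r,i+1}-u_{r,i}|\le\frac{k_{r,i}+k_{r,i+1}}8,\tag{8}$$
*such that $U(j,t)=\sum_{(r,i):\,j_{r,i}=j}\lambda_r\nabla u_{r,i}(t-\tau_{r,i})$ satisfies*
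$$\Big|\sum_{t\in I}(X-\mathbb EX-U)(j,t)\Big|\le\tilde O(K+\delta_0|I|)\tag{9}$$
*for every busy sector $j$ and every interval of periods $I\subseteq[0,N^6]$.*

**PROOF OF PROPOSITION 5.** *Step 1: Separating the levels.* For a point $x$ and a piece $p$ with first visit $i$, put $\vartheta_p=\lceil\theta_{r,i}(x)\rceil$. Define $X_h$ by replacing each visit $i$ of each point by the mass $\phi_h(t-\tau_{r,i}-\vartheta_p)$, where $p$ is the piece of level $h$ containing $i$. Then
$$X=X_1=X_R+\sum_{h<R}(X_h-X_{2h}).$$

The variable $X_R(j,t)$ is a Poisson sum with terms in $[0,1/R]$. Its mean is at most 2 by (7). By (2), it deviates from its mean by $O(\ell\delta_0)$. Here and below we apply (2) with $y$ a large constant multiple of $\ell$, and take a union bound over $N^{O(1)}$ variables.

Let a piece $p$ of level $h$ lie in the piece $\hat p$ of level $2h$. By (7) and Proposition 4(a), $0\le\vartheta_p-\vartheta_{\hat p}\le8Qh+1$. Therefore $\phi_h(\cdot-\vartheta_p)-\phi_{2h}(\cdot-\vartheta_{\hat p})$ is the convolution of $\phi_h$ with a difference of two probability distributions supported within $O(Qh)$ of $\vartheta_p$. Passing to their distribution functions gives
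$$X_h-X_{2h}=\nabla\kappa_h*\sum_{\text{points }x}\sum_p\sum_sa_p(s;x)\,v_{p,s}.\tag{10}$$
Here convolution is in time, $|a_p|\le1$, and $a_p(s;x)=0$ unless $|s-\tau_p-\vartheta_p|=O(Qh)$. Let $\xi_p(s)$ be $\sum_xa_p(s;x)$ minus its mean.

*Step 2: Splitting each class.* Fix a class $(h,w)$ with $h<R$. For $o\in\mathbb Z$, let $W_o=[o,o+w)$, and let $\mathbf M_o$ be $\mathbf M$ translated by $o$ periods. Put
$$E_o=\sum_{\text{pieces }p\text{ of the class}}\ \sum_{s\in W_o}\xi_p(s)v_{p,s}.$$
The class contributes $\nabla\kappa_h*\frac1w\sum_oE_o$ to the fluctuation of (10). Expanding $E_o=\mathbf M_o\mathbf M_o^{-1}E_o$ gives
$$\frac1w\sum_oE_o=\frac{\mu_h}w\sum_o\mathbf M_o^{-1}E_o+h\sum_{p\in\text{list}}\lambda_p\sum_sc_p(s)v_{p,s},\tag{11}$$
where
$$c_p(s)=\frac{\gamma_p}w\sum_{o:\,s\in W_o}v_{p,s}^{\top}\mathbf M_o^{-1}E_o.$$
These sums are locally finite, since $\mathbf M_o^{-1}E_o$ is supported on the periods $[o,o+2w+qh)$.

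*Step 3: A concentration estimate.* Let $\psi_o$ be fixed vectors that vanish except for $o$ in an interval of length $O(qw)$. Put
$$\Psi=\frac1w\sum_o\psi_o^{\top}\mathbf M_o^{-1}E_o,\qquad\sigma^2=\frac hw\sum_o\psi_o^{\top}\mathbf M_o^{-1}\psi_o.$$
We claim that (2) gives
$$|\Psi|=O(Q^2\ell\sigma).\tag{12}$$

Write $\Psi=\sum_{p,s}\alpha_p(s)\xi_p(s)$, summing over the pieces of the class, with
$$\alpha_p(s)=\frac1w\sum_{o:\,s\in W_o}\psi_o^{\top}\mathbf M_o^{-1}v_{p,s}.$$
By Cauchy–Schwarz and translation invariance, $|\alpha_p(s)|\le\sigma\sqrt{\operatorname{lev}(p)}/h\le\sigma/h$. Since pieces have weight 1 in $\mathbf M$,
$$h\sum_{p,s}\lambda_p\alpha_p(s)^2\le\frac1w\sum_o\sum_p\sum_{s\in W_o}h\lambda_p\big(\psi_o^{\top}\mathbf M_o^{-1}v_{p,s}\big)^2\le\frac{\sigma^2}h.$$

For one point $x$, the times $\tau_p+\vartheta_p$ of distinct pieces of the class differ by at least $w/2$. If $w>h$, this follows from the definition of $w$. If $w=h$, it follows from (7), because every boundary between pieces is adjacent to a label of at least $h$.

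So only $O(Q)$ pieces, and $O(Q^2h)$ pairs $(p,s)$, contribute to $Z(x)=\sum_{p,s}\alpha_p(s)a_p(s;x)$. This gives $|Z|=O(Q^2\sigma)$. By (7), the points with $a_p(s;x)\ne0$ have total intensity $O(\lambda_pQh)$. Hence
$$\int Z^2d\nu\le O(Q^2h)\,O(Qh)\sum_{p,s}\lambda_p\alpha_p(s)^2=O(Q^3\sigma^2),$$
and (12) follows.

*Step 4: The residual.* Let $\varrho$ be the convolution of $\kappa_h$ with the first term on the right of (11). The value $\varrho(j,t)$ has the form $\Psi$, where $\psi_o$ is $\mu_h\kappa_h(t-\cdot)$ in sector $j$ for the $O(qw)$ relevant values of $o$. By (3), $\sigma^2=O(q\mu_h)$. For $\nabla\varrho(j,t)$, the same argument gives $\sigma^2=O(q\mu_h/h^2)$.

Thus $|\varrho|=\tilde O(K)$ if $\delta_0h\le K$, and $|\nabla\varrho|=\tilde O(\delta_0)$ otherwise. In either case, the sum of $\nabla\varrho$ over $I$ is $\tilde O(K+\delta_0|I|)$ in absolute value.

*Step 5: The displacements.* The coefficient $c_p(s)$ has the form $\Psi$ with $\sigma^2=\gamma_p^2\operatorname{lev}(p)$. By Proposition 4(b) and (4), this is at most $\eta\min\{1,L/(\delta_0h)^2\}$. Since $Q^2\ell\sqrt\eta=O(\ell^{-5})$, estimate (12) gives
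$$h|c_p(s)|\le\frac{\min\{h,\sqrt L/\delta_0\}}{80\ell\beta}\qquad\text{for }|s|\le N^7.\tag{13}$$
Set $c_p(s)=0$ for $|s|>N^7$, which does not affect the periods in $[0,N^6]$. Define
$$u_{r,i}(\theta)=\sum_{h<R}\ \sum_{\text{members }p\ni(r,i)\text{ of level }h}h\,(\phi_h*c_p)(\theta+\tau_p).$$

Then $U$ is the sum, over all classes, of $\nabla\kappa_h$ convolved with the second term on the right of (11). With Steps 1 and 4, this proves (9).

A visit lies in at most $5\ell\beta$ members, so (13) and (3) give the first two bounds in (8). In $u_{r,i+1}-u_{r,i}$, the members containing both visits cancel. By Proposition 4(c), at most $2\beta$ members remain at each level, and only at levels $h\le\max\{k_{r,i},k_{r,i+1}\}$. Summing (13) over these levels gives the third bound. □

### A.4. The Schedule

**PROOF OF THEOREM 1.** Represent the requests by Poisson points $x\in(0,T]$, with $d_f=\lceil x\rceil$. Extend the processes to $\mathbb R$ by dummy flights. Assign each point independently to generation $g\ge1$ with probability $2^{-g}$. With probability at least $1-N^{-2}$, no real flight has $g>4\ell$. We use only generations $1,\dots,4\ell$.

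*Tentative times.* Put $k^0=0$ and $u^0=0$. Obtain $k^g$ from Proposition 4, with rates $2^{-g}\lambda_r$ and $k'=k^{g-1}$. Put $b^g=k^g+k^{g-1}$. Given $u^{g-1}$, extended to $\mathbb R$ by linear interpolation, define $\theta^g_{r,i}(x)$ as the solution of
$$\theta-2u^{g-1}_{r,i}(\theta)=x+G_0+\sum_{i'<i}\big(b^g_{r,i'}+b^g_{r,i'+1}\big).\tag{14}$$

By (8), the left side has slope in $[3/4,5/4]$. Replacing $i$ by $i+1$ changes it by at most $(b^g_{r,i}+b^g_{r,i+1})/4$. Hence (7) holds, and $x\le\theta^g_{r,1}(x)\le x+2G_0$.

The functions $\theta^g$ depend only on earlier generations. Conditionally on those generations, Proposition 5 applies to the load $X^g$ of generation $g$, and yields $u^g$ and $U^g$. By (14), with $U^0=0$,
$$\mathbb E[X^g(j,t)\mid\text{earlier generations}]
=\sum_{(r,i):\,j_{r,i}=j}2^{-g}\lambda_r\big(1-2\nabla u^{g-1}_{r,i}(t-\tau_{r,i})\big)
=2^{-g}\rho_j-U^{g-1}(j,t).$$

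Sum (9) over the generations. The terms $U^g$ telescope, and the last one is at most $2^{-4\ell}\rho_j$. So a busy sector receives at most
$$\rho_j|I|+\tilde O(K+\delta_0|I|)\le|I|+B\tag{15}$$
visits in any interval $I\subseteq[0,N^6]$, once $C_0$ is fixed large enough.

*The other sectors.* Give each omitted visit the clock of the preceding busy visit. If none precedes it, use the first busy visit, and if the route has no busy visit, use $\lceil x\rceil$. Conditionally on earlier generations, the number of visits of generation $g$ to an omitted sector during $I$ is Poisson with mean at most $2^{1-g}|I|/10$. By (2), the total over all generations is at most $0.4|I|+O(\ell^2)\le|I|+B$.

All tentative times of real flights lie in $[0,N^6]$. Now discard the dummy flights.

*Feasibility.* At each sector, serve the visits one per period, in the order of their tentative times and never earlier than those times. Every interval $I$ contains at most $|I|+B$ tentative times, so each visit is postponed by at most $B$. We added $B$ periods to every leg in §A.1. The clocks relative to the original times are therefore nondecreasing, and we have a schedule.

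*Delays.* We have $GH_f\le2G_0+B+1=\tilde O(G)$. For a flight of route $r$ and generation $g$, put $Y_f=4\sum_ib^g_{r,i}$. Then $AH_f\le(B+1)L_f+Y_f$ by (7), and $Y_f\le8\Gamma\min\{L_f,m\}$ by (5).

The Poisson sum $\sum_fY_f$ has mean $\tilde O(mT)$ by (5). Its terms are $\tilde O(m/\delta)$, which is $\tilde O(mT)$. By (2), the sum is $\tilde O(mT)$. Since $T\ge\log^2N$, every busy sector has at least $T/20$ requests with probability at least $1-N^{-2}$. In that case $mT\le20\sum_fL_f$.

The failure probabilities add up to less than $1/N$. □

### A.5. The Lower Bounds

**PROOF OF PROPOSITION 1.** Choose independent uniform signs. Property (a) holds with high probability by Hoeffding's inequality. There are at most $T^5$ segments.

For (b), fix a multiset. The coordinates of its sum are independent. Each is a sum of random signs with integer coefficients whose squares add up to at least $n/10$. Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality, its absolute value is at least $\frac12\sqrt{n/10}$ with probability at least $3/16$.

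This happens in at least $D/8$ rows, except with probability $e^{-D/128}$, and then the required bound holds. A union bound over at most $(T^5+1)^{3n}$ multisets proves (b) for large $C_1$.

For (c), the norm has mean at most $D\sqrt z$. It depends on at most $zD$ signs, each of which changes it by at most 2. By McDiarmid's inequality, it exceeds its mean by $u$ with probability at most $e^{-u^2/(2zD)}$. Take $u=C_1z\sqrt{D\log T}$, and sum over $z\ge1$ and the at most $T^{5z}$ choices of segments. □

**PROOF OF PROPOSITION 2.** Suppose both totals are below the stated values. All times in this proof are clock values.

A tight sector has at least $(1-4\delta)T$ requests. By timeliness, at most $2\delta T$ of them are served after $T$. So the sector is idle in at most $6\delta T$ of the periods $1,\dots,T$.

Put $W=Mn$, so that $W\le\delta^{-3/2}\le\delta T$. Choose $t$ uniformly from $\{0,\dots,T-W\}$, and let $I=(t,t+W]$. A flight is *inside* a stage at time $t$ if its first clock in that stage is at most $t$ and its last exceeds $t$. It is *airborne* at $t$ if the same holds for its whole route.

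For stage $y$, let $Z_y$ be the sum of three counts: the flights inside it at $t$, the flights inside it at $t+W$, and the idle periods in $I$ at its tight sectors. Let $\bar Z$ be the average of $Z_y$ over the stages. Let $Z^*$ be the number of special flights airborne at $t$ plus the number airborne at $t+W$. Our supposition gives
$$\mathbb E\bar Z\le4c_1K+12(3J+2)\delta W\le64c_1K,\qquad\mathbb EZ^*\le4c_1n.\tag{16}$$

*Few special flights fit in a window.* Fix a stage $y$, and let $S_i$ count the flights other than fillers that cross $e_i$ during $I$. At most $W-S_{i-1}$ flights of filler $i$ cross $e_{i-1}$. Every period at $e_i'$ is idle, used by filler $i$, or used by the first pacer $i$.

The counts of one route at two sectors of the stage differ by at most the number of its flights inside the stage at $t$ or $t+W$. Hence the first pacer $i$ crosses $e_i$ at least $S_{i-1}-Z_y$ times. The same holds for the second pacer, so
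$$S_i-2Z_y\ge2(S_{i-1}-2Z_y).$$
Since $S_J\le W$, we obtain $S_0\le n+2Z_y$. Let $S^*$ be the number of special flights all of whose clocks lie in $I$. Averaging over the stages gives $S^*\le n+2\bar Z$.

*Many windows contain enough special flights.* A special flight begins at one of two sectors. So at most $4W+3\delta T\le7\delta T$ special flights have a first clock outside $(W,T-W]$. At least $0.8xT$ remain, and each of them starts in $W$ of the windows. Hence $\mathbb ES^*\ge0.4n-4c_1n$.

Together with $S^*\le n+2\bar Z$ and (16), this gives $\Pr(S^*\ge n/10)\ge1/4$. By Markov's inequality, some window satisfies
$$S^*\ge n/10,\qquad\bar Z\le640c_1K,\qquad Z^*\le40c_1n.$$

*The contradiction.* At most $S^*+Z^*\le3n$ special flights have a clock in this window. For each of them, the stages in which it crosses $a^+$ or $a^-$ during $I$ form an interval, and so define a segment of $H$. These segments cover every row at least $n/10$ times.

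Coordinate $y$ of their sum is the number of special flights at $a^+$ minus the number at $a^-$. Every other period at these two sectors is idle or used by the trunk, so this coordinate has absolute value at most $Z_y$. Proposition 1(b) now gives $\bar Z\ge K/60>640c_1K$, a contradiction. □

**PROOF OF THEOREM 2.** Place $z=\lfloor L/(3D)\rfloor$ copies of the network of §3.1 in series, with every route passing through all of them. For large $C$ we have $z\ge1$, and hence $z\ge L/(6D)$. Routes have at most $L$ sectors.

Proposition 2 applies to each copy, and the airborne delays within the copies add up to at most the total. One of its two alternatives holds in at least half of the copies.

In the first case, the mean airborne delay is $\Omega(zKD/J)=\tilde\Omega(LK)$. In the second case, the mean over the special flights is $\Omega(zK^2M)=\tilde\Omega(L/(\delta K))$. These flights form a fraction $\Omega(x/J)=\tilde\Omega(\delta K)$ of $\mathcal F$. □

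**PROOF OF PROPOSITION 3.** Let $W=\lfloor c_2\delta^{-2}\rfloor$, where $c_2\le1$ is a small absolute constant. Let $\Delta_y(t)$ be the sum of $H_{ys}$ over the requests in $(t,t+W]$, where $s$ is the route of the request.

This is a difference of two independent Poisson variables. Its second moment is at least $W$, and its fourth moment is $O(W^2)$ by Proposition 1(a). Hölder's inequality gives $\mathbb E|\Delta_y(t)|=\Omega(\sqrt W)$. Windows at least $W$ apart are independent, so the average of $|\Delta_y(t)|$ over $y$ and $0\le t\le T-W$ has variance $O(W^2/T)$.

With probability at least $1-\delta$, therefore, all of the following hold:

- this average is $\Omega(\sqrt W)$;
- every sector has at least $(1-4\delta)T$ requests;
- $|\mathcal F|\le3T$;
- no route is requested twice, which fails with probability at most $2/T$.

Consider a timely schedule with total delay $\bar zT$. As in Proposition 2, each sector has at most $6\delta T$ idle periods up to clock $T$. Let $z(t)$ count the flights with $d_f\le t<\theta_{f,L}$, so that $\sum_tz(t)=\bar zT$. Let $P_y(t)$ be the sum of $H_{ys}$ over the flights with $d_f\le t<\theta_{f,y}$. The vector $P(t)$ is a sum of $z(t)$ segments from distinct columns.

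The quantity $\Delta_y(t)+P_y(t)-P_y(t+W)$ is the difference between the numbers of crossings of $a^+$ and $a^-$ in the window. Its absolute value is at most the number of idle periods of these two sectors in the window. Average over $y$ and $t$, and apply Proposition 1(c) and Jensen's inequality:
$$\Omega(\sqrt W)\le24\delta W+O\Big(\sqrt{\bar z}+\bar z\sqrt{(\log T)/L}\Big).$$
For small $c_2$, the first term on the right is at most half of the left side. Hence
$$\bar z=\Omega\Big(\min\big\{\delta^{-2},\ \delta^{-1}\sqrt{L/\log T}\big\}\Big).$$
Since $|\mathcal F|\le3T$, the proposition follows. □

**PROOF OF THEOREM 3.** Put $K_*=\delta^{-\epsilon_2/(1+2\epsilon_2)}$. For $K\le K_*$,
$$(\delta K)^{-\epsilon_2}\ge K^{1+\epsilon_2},\tag{17}$$
with equality at $K=K_*$.

(a) Apply Theorem 1 with $K=\min\{\sqrt L,K_*\}$. If $K=\sqrt L$, every airborne delay is $\tilde O(A)$. Otherwise,
$$\sum_fY_f^{1+\epsilon_2}\le\big(\max_fY_f\big)^{\epsilon_2}\sum_fY_f=\tilde O\big(L^{1+\epsilon_2}(\delta K)^{-\epsilon_2}|\mathcal F|\big)=\tilde O\big(A^{1+\epsilon_2}|\mathcal F|\big).$$
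The remaining airborne delay of each flight is $\tilde O(A)$, and its ground delay is $\tilde O(G)$.

(b) Take $T=\lceil L/\delta\rceil^{\lceil6+2\epsilon_2\rceil}$. A schedule that is not timely delays more than $\delta T$ flights by more than $\delta T$ each. In the instances of Theorem 2 and Proposition 3, it costs $\tilde\Omega(\delta^2T)\ge\tilde\Omega(V)$ per flight. So it suffices to consider timely schedules.

Delays are integers, so each flight costs at least $2^{-\epsilon_1}(AH_f+GH_f)^{1+\epsilon_1}$. By Proposition 3 and Jensen's inequality, the instance of §3.2 costs $\tilde\Omega(G^{1+\epsilon_1})$ per flight. If $L<C\log T$, then $A=\tilde O(1)$ and this instance suffices.

Otherwise, apply Theorem 2 with $K=\big\lfloor\min\{K_*,\sqrt{L/(C\log T)}\}\big\rfloor$, so that $LK=\tilde\Omega(A)$. By Jensen's inequality, alternative (i) costs $\tilde\Omega((LK)^{1+\epsilon_2})$ per flight. Alternative (ii) costs $\tilde\Omega(L^{1+\epsilon_2}(\delta K)^{-\epsilon_2})$ per flight. By (17), both are $\tilde\Omega(A^{1+\epsilon_2})$.

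Choose the instance that corresponds to the larger term of $V$. □

**PROOF OF COROLLARY 1.** In §3.1 take $K=\lfloor\delta^{-1/2}\rfloor$ and $T=\lceil\delta^{-5/2}\rceil$, and fix a typical demand. Let $m$ be the number of sectors.

Make $T$ disjoint copies of the network and its flights. Represent the sectors by edges in layers $2,4,\dots,2m$. The $T$ copies of each flight share an entry edge in layer 0 and an exit edge in layer $2m+2$. Complete the paths with private edges. Then $\mathsf C=T$ and $\mathsf D=2m+3=\Theta(\delta^{-1}\log^2(1/\delta))$.

Suppose a packet schedule takes $T+\mathsf D-1+z$ steps. Define the clock of a crossing as its step minus its layer, so that all clocks lie in $[1,T+z]$. The copies of one flight have distinct entry clocks and distinct exit clocks. Their airborne delays therefore add up to at most $Tz$.

If $z\le\delta T$, every copy of the network has a timely schedule, and one alternative of Proposition 2 holds in at least half of the copies. This gives $z=\Omega(KD/J)$ or $z=\Omega(K^2M)$. In these cases, and also when $z>\delta T$,
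$$z=\Omega\big(\delta^{-3/2}/\log(1/\delta)\big)=\Omega\big(\mathsf D^{3/2}/\log^4\mathsf D\big).\qquad\square$$
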